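# Learning Minimum Variance Portfolios from Short Windows of High Frequency Data with Time-Invariant Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies portfolio choice when only a short window of high frequency data reflects the current covariance matrix, while earlier windows share its unknown components. Prices are synchronous, noisy, driftless and conditionally Gaussian. The covariance matrix in window $l$ is $\Lambda D_l\Lambda'$, where $\Lambda$ is any invertible matrix and $D_l$ is any predictable diagonal matrix bounded above and below. There are $p$ assets and $L$ windows, each with effective sample size $m\le p$. Under a sign symmetry condition, which restricts leverage and the noise covariance, a sequential polynomial-time rule has average relative excess variance, truncated at one, of order at most
$$\frac1m+\frac{p\sqrt{\log p}}{m\sqrt L}.$$
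No eigengap, stationarity or sparsity is needed. Weights that are polynomials of degree $d$ in the data have worst-case expected excess variance at least of order $\min\{1,p/(d^3m\sqrt L)\}$. With unlimited computation, the average truncated excess can be made to vanish if and only if $m\to\infty$ and $mL/p\to\infty$. The main tool is an oracle inequality that holds separately in every direction.

*Some key words*: Portfolio Choice; High Frequency Data; Common Principal Components; Online Learning; Computational Limits.

## 1 Introduction

The portfolios of Markowitz (1952) depend on a covariance matrix that is both large and changing. Only recent returns describe its current value, and even at high frequency their effective number is often smaller than the number of assets.

One response is regularization. Fan, Li and Yu (2012) constrain gross exposure, and Ledoit and Wolf (2017) shrink sample eigenvalues. Lam, Feng and Hu (2017), Lam and Feng (2018) and Ding and Zheng (2024) extend shrinkage to changing volatility. Shrinkage is measured against the best eigenvalues for given sample eigenvectors, a benchmark that generally falls short of the true minimum variance. Cai et al. (2020) reach the true minimum when the inverse covariance matrix is sparse.

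Liu, Xia and Yu (2016) propose a division of labour: learn the eigenvectors from a long history, and use the latest ticks only for the eigenvalues. Their theory concerns class $\mathcal C$ of Zheng and Li (2011), in which all eigenvalues move in proportion, so the optimal portfolio never changes. The proposal matters most when the eigenvalues move separately. In that case a covariance matrix averaged over the history can be a multiple of the identity, and then it says nothing about the eigenvectors. This raises the question studied here. How much history is needed before a short window suffices to attain the true minimum variance?

Time-invariant components appear in common principal components (Flury, 1984), source separation (Pham and Cardoso, 2001; Bachoc et al., 2022) and GO-GARCH (van der Weide, 2002). In high dimensions, Auddy and Yuan (2025) find a gap between the statistical and computational sample sizes for independent component analysis. Bi et al. (2026) study the gain from several environments, and Agterberg (2026) treats common low-rank subspaces. These papers estimate the shared structure from a complete sample, under conditions that identify it.

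Our problem differs in three ways. First, the investor acts sequentially, and the volatility paths may be nonstationary and may react to past returns. Second, the components need not be identifiable. Third, the portfolio depends on how the inverse covariance matrix acts on the fixed vector $\mathbf 1$. A bound in normalized Frobenius norm does not control this.

We handle all three by learning a linear map that denoises the current window, without estimating any component. The resulting estimator is accurate along every direction that is nearly an eigenvector of most windows (Theorem 3.1). In the model of Section 2, with sign symmetry and $m\le p$, it attains the minimum variance on average once $m\to\infty$ and $L\gg(p/m)^2\log p$ (Theorem 3.2). Up to logarithms, polynomials of polylogarithmic degree need a history of this length (Theorem 4.1). Unrestricted rules need only $L\gg p/m$ (Theorem 4.2).

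Several tools are borrowed. We use matrix exponentiated gradient updates (Tsuda, Rätsch and Warmuth, 2005) on a convex relaxation, as Hazan, Kale and Shalev-Shwartz (2012) do, with the influence function of Catoni (2012) and Minsker (2018). Obtaining local regret bounds from a fixed point follows Blum and Mansour (2007) and Gordon, Greenwald and Marks (2008). The commutator operator behind our update is used for block diagonalization by Maehara and Murota (2011). The step we believe to be new is the Lyapunov equation (3), which turns one matrix update into a guarantee for every direction.

Section 2 describes the model, and Section 3 develops the estimator. Section 4 gives the limits of other rules, and Section 5 concludes. Proofs are in the appendix.

## 2 Portfolio Selection: The Setup

There are $L$ windows and a filtration $(\mathcal F_l)$. Time within each window is rescaled to $[0,1]$. In window $l$ the efficient and observed log-prices satisfy
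$$dX_t=\Sigma_l^{1/2}dB_t,\qquad Y_{lj}=X_{j/N}+\epsilon_{lj},\quad j=0,\dots,N .$$
Given $\mathcal F_{l-1}$, $B$ is a standard Brownian motion and the $\epsilon_{lj}$ are independent $N(0,A_l)$ vectors, independent of $B$. The integrated covariance (ICV) matrix $\Sigma_l$ and the noise covariance $A_l$ are $\mathcal F_{l-1}$-measurable. The data are the returns $\Delta Y_{lj}=Y_{lj}-Y_{l,j-1}$, which are $\mathcal F_l$-measurable.

**Definition 2.1** (Class $\mathcal D$). Fix $\kappa\ge2$ and $\eta\ge0$. A model belongs to $\mathcal D$ if, for some nonrandom invertible $\Lambda$,
$$\Sigma_l=\Lambda D_l\Lambda',\qquad A_l\preceq\eta^2\Lambda\Lambda',$$
where each $D_l$ is diagonal with diagonal entries in $[1/\kappa,\kappa]$.

**Remark 2.1.** Taking $D_l=\gamma_l^2I$ gives class $\mathcal C$ with volatility constant on each window. Taking $\Lambda$ with orthogonal columns gives invariant eigenvectors. The condition number of $\Lambda$ is unrestricted, so strong factors are allowed.

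The effective sample size of a window is
$$m=\lfloor\min\{N,\sqrt N/\eta\}\rfloor .$$
We assume $8\le m\le p$ and put $r=p/(mL)$. The quantities $\kappa$, $m$ and $L$ are known. Constants $c,C$, and those implied by $\lesssim$, depend only on $\kappa$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

The global minimum variance weight is $w_l=\Sigma_l^{-1}\mathbf 1/(\mathbf 1'\Sigma_l^{-1}\mathbf 1)$. A *sequential rule* chooses $\hat w_l$, with $\hat w_l'\mathbf 1=1$, from windows $1,\dots,l$. As in Liu, Xia and Yu (2016), the holding period is taken to have the covariance matrix of the latest window. The loss and the risk are
$$\mathcal L_l=\frac{\hat w_l'\Sigma_l\hat w_l}{w_l'\Sigma_lw_l}-1,\qquad \mathcal R=\frac1L\sum_{l=1}^L\mathrm E\min\{1,\mathcal L_l\}.$$
Some averaging over windows is unavoidable. If $\Lambda$ is orthogonal and $D_1=\dots=D_{l-1}=I$, the history says nothing about the eigenvectors of $\Sigma_l$.

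The bounds on $\mathcal R$ use one further condition.

**Assumption 1** (Sign symmetry). There is a set $\mathcal I$ of at most $k_0$ indices with the following property. For every diagonal $R$ with entries $\pm1$, equal to $1$ on $\mathcal I$, the arrays $(D_l,R\Lambda^{-1}\Delta Y_{lj})_{l,j}$ and $(D_l,\Lambda^{-1}\Delta Y_{lj})_{l,j}$ have the same law.

By induction on $l$, this holds if $\Lambda^{-1}A_l\Lambda'^{-1}$ is diagonal and $(D_l,A_l)$ is unchanged when the whole past of a component outside $\mathcal I$ changes sign. It allows exogenous volatility, feedback through squared component returns, and arbitrary leverage in $k_0$ components. The noise condition holds without noise, and for isotropic noise when $\Lambda$ has orthogonal columns.

## 3 The New Estimator of ICV

### 3.1 Two initial estimators of ICV

The sine transform separates the returns into independent frequencies (Gloter and Jacod, 2001). Put
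$$y_{lk}=\sqrt{\frac{2N}{N+1}}\sum_{j=1}^N\sin\Big(\frac{\pi jk}{N+1}\Big)\Delta Y_{lj},\qquad \tau_k=4N\sin^2\frac{\pi k}{2(N+1)} .$$
Given $\mathcal F_{l-1}$, the vectors $y_{l1},\dots,y_{lN}$ are independent and $y_{lk}\sim N(0,\Sigma_l+\tau_kA_l)$. Also $k^2/N\le\tau_k\le\pi^2k^2/N$.

With $q=4\lfloor m/8\rfloor$, we cancel the noise by a two-scale combination:
$$T_{lk}=\frac{\tau_{k+q}\,y_{lk}y_{lk}'-\tau_k\,y_{l,k+q}y_{l,k+q}'}{\tau_{k+q}-\tau_k},\qquad k=1,\dots,q. \tag{1}$$
These matrices are conditionally independent with mean $\Sigma_l$. Let $S_l$ and $\tilde S_l$ be the averages of the first and last $q/2$ of them. Each has mean squared error of order $p/m$ in a given direction, so regularization is needed.

### 3.2 Theoretical background: an oracle inequality in every direction

Let $\mathrm{tr}_2$ be the partial trace on $p^2\times p^2$ matrices, the linear map with $\mathrm{tr}_2(X\otimes Y)=\mathrm{tr}(Y)X$. Write $\bar\rho=\mathrm{tr}_2\rho$ and define the compact convex set
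$$\mathcal K=\{\rho:\ \mathrm{tr}\,\rho=1,\ \ 0\preceq\rho\preceq\bar\rho\otimes I\}. \tag{2}$$
The upper constraint is the reduction criterion of Horodecki and Horodecki (1999). The set contains $I/p^2$, and it contains $vv'\otimes vv'$ for every unit vector $v$.

For positive definite $\rho\in\mathcal K$, define a matrix $J$ and a map $\Phi_\rho$ on symmetric $p\times p$ matrices by
$$\tfrac12\{(\bar\rho\otimes I)J+J(\bar\rho\otimes I)\}=\rho,\qquad \Phi_\rho(X)=\mathrm{tr}_2\{J(I\otimes X)\}. \tag{3}$$
To interpret (3), apply it to $\rho=\sum_i\pi_iu_iu_i'\otimes u_iu_i'$, with $(u_i)$ an orthonormal basis and all $\pi_i>0$. The result is $\Phi_\rho(X)=\sum_i(u_i'Xu_i)u_iu_i'$, which keeps the eigenvectors $u_i$ and re-estimates the eigenvalues. Thus (3) relaxes the two-step estimator.

Let $H(\sigma\|\rho)=\mathrm{tr}\,\sigma(\log\sigma-\log\rho)$ and $\psi(x)=\log(1+x+x^2/2)$. Scalar functions act on symmetric matrices through their eigenvalues. Fix a step size $\alpha>0$ and start from $\rho_1=I/p^2$. Writing $\Phi_l=\Phi_{\rho_l}$ and $Q_l=(S_l\tilde S_l+\tilde S_lS_l)/2$, set
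$$G_l=\big\{\Phi_l(Q_l)-S_l\Phi_l(\tilde S_l)-\Phi_l(\tilde S_l)S_l\big\}\otimes I-I\otimes Q_l+2S_l\otimes\tilde S_l, \tag{4}$$
$$\rho_{l+1}=\arg\min_{\rho\in\mathcal K}\big[H(\rho\|\rho_l)-\mathrm{tr}\{\rho\,\psi(\alpha G_l)\}\big]. \tag{5}$$
The minimizer is unique by strict convexity. It is positive definite because $x\log x$ has slope $-\infty$ at zero and $I/p^2\in\mathcal K$.

The failure of a unit vector $v$ to be an eigenvector of $\Sigma$ is measured by
$$\Delta(\Sigma,v)=\min_\lambda|(\Sigma-\lambda I)v|^2=v'\Sigma^2v-(v'\Sigma v)^2 .$$
The next theorem assumes neither class $\mathcal D$ nor Gaussian data.

**Theorem 3.1.** *Let $S_l,\tilde S_l$ be symmetric $\mathcal F_l$-measurable matrices. Suppose that, conditionally on $\mathcal F_{l-1}$,*

- *(A.i) $S_l$ and $\tilde S_l$ are independent with common mean $\Sigma_l$;*
- *(A.ii) $\mathrm ES_l^2\preceq\nu I$ and $\mathrm E\tilde S_l^2\preceq\nu I$;*
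- *(A.iii) $\mathrm{Var}\{\mathrm{tr}(S_lM)\}\le\nu_0\|M\|_F^2$ for every matrix $M$.*

*Then, for every nonrandom unit vector $v$,*
$$\frac1L\sum_{l=1}^L\mathrm E\big|\{\Phi_l(S_l)-\Sigma_l\}v\big|^2\le\frac2L\sum_{l=1}^L\mathrm E\Delta(\Sigma_l,v)+\nu_0+\frac{2\log p}{\alpha L}+36\alpha\nu^2 .$$
*With the best $\alpha$, the last two terms sum to at most $17\nu\sqrt{(\log p)/L}$.*

**Remark 3.1.** The estimator does not depend on $v$. A persistent eigenvector makes the first term zero, however the remaining eigenvectors move and whatever the eigenvalue multiplicities are.

### 3.3 The regularized estimator and its portfolio risk

Let $L_0=\lceil L\sqrt r\,\rceil$, and let $[x]$ be the nearest point to $x$ in the interval $[1/(2\kappa^2),2\kappa^2]$.

**Step 1.** In the first $L_0$ windows, use $\hat\Sigma_l=I$. Compute $\hat C=L_0^{-1}\sum_{l\le L_0}S_l$. If $L_0\ge L$ or $\hat C$ is not positive definite, use $\hat\Sigma_l=I$ throughout.

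**Step 2.** Choose $W$ with $W\hat CW'=I$.

**Step 3.** On the remaining windows, run (3)–(5) with inputs $WS_lW'$ and $W\tilde S_lW'$, and with $\alpha=(m/p)\sqrt{(\log p)/L}$.

**Step 4.** Put $M_l=\Phi_l(WS_lW')$ and $\hat\Sigma_l=W^{-1}[M_l]W'^{-1}$. In every window, hold $\hat w_l=\hat\Sigma_l^{-1}\mathbf 1/(\mathbf 1'\hat\Sigma_l^{-1}\mathbf 1)$.

The rule is sequential, and $\hat\Sigma_l$ is always positive definite.

**Theorem 3.2.** *Let the model belong to class $\mathcal D$, with $8\le m\le p$, and put*
$$\varepsilon=\frac1m+\frac{p\sqrt{\log p}}{m\sqrt L}.$$

*(a) For every coordinate vector $e_i$,*
$$\frac1L\sum_{l=1}^L\mathrm E\min\big\{1,|(\Lambda'\hat\Sigma_l^{-1}\Lambda-D_l^{-1})e_i|^2\big\}\le C\varepsilon .$$

*(b) If Assumption 1 also holds, then $\mathcal R\le C(1+k_0)\varepsilon$.*

**Remark 3.2.** For fixed $\eta>0$ and $k_0$, we have $m\asymp\sqrt N$. The risk then vanishes when $N\to\infty$ and $NL\gg p^2\log p$. It is the number of ticks in the whole history that must exceed $p^2\log p$, even though every component variance may change in every window.

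**Remark 3.3** (Computation). Equation (3) is linear, and (5) is a convex program in $O(p^4)$ variables. It suffices to find $\rho^\circ\in\mathcal K$ within $1/(Lp^2)$ of the minimizer in operator norm, which the ellipsoid method does in polynomial time, and to continue from $\{\rho^\circ+I/(Lp^2)\}/(1+1/L)$. This matrix dominates the exact minimizer divided by $1+1/L$. Since the logarithm is operator monotone, the proof of Theorem 3.1 then holds with $2\log p+1$ in place of $2\log p$. Multiplying $W$ by one uniformly random orthogonal matrix preserves, in law, the equivariance used for Theorem 3.2.

## 4 Statistical and Computational Limits

### 4.1 Polynomial portfolio rules

Polynomials of logarithmic degree are a standard proxy for efficient algorithms (Schramm and Wein, 2022).

**Theorem 4.1.** *Let $8\le m\le p$ and $d\ge1$. There is a prior on models in $\mathcal D$ that satisfy Assumption 1 with $k_0=0$, for which the following holds. If $\hat w_l'\mathbf 1=1$ and the entries of $\hat w_l$ are polynomials of degree at most $d$ in the returns of all $L$ windows, then*
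$$\mathrm E\mathcal L_l\ge c\min\Big\{1,\frac{p}{d^3m\sqrt L}\Big\}.$$

For polylogarithmic $d$, this matches the second term of $\varepsilon$ up to logarithms. It is evidence about general polynomial-time rules, and is not a proof about them. Under this prior all eigenvalues lie in $[2/3,4/3]$. Projecting the weights onto a suitable ball therefore makes the loss bounded, so our upper bounds hold there without truncation.

Cherapanamjeri et al. (2020) prove a low-degree bound for *detecting* one spike whose sign changes between blocks. Our prior has $\lfloor p/2\rfloor$ such spikes, and the conclusion concerns portfolio variance.

### 4.2 Unrestricted portfolio rules

Let $\mathcal R^*$ be the infimum, over sequential rules, of the largest risk over models in $\mathcal D$ that satisfy Assumption 1 with $k_0=0$.

**Theorem 4.2.** *Let $8\le m\le p$ and $r=p/(mL)$. Then*
$$\mathcal R^*\ge c\min\Big\{1,\frac1m+r\Big\},\qquad\text{and, if } r\le1,\qquad \mathcal R^*\le C\Big\{\frac1m+\sqrt{r\log(e/r)}\Big\}.$$
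*Hence, for fixed $\kappa$, $\mathcal R^*\to0$ if and only if $m\to\infty$ and $mL/p\to\infty$.*

## 5 Conclusions

In class $\mathcal D$ with sign symmetry, a long history lets an investor approach the true minimum variance from windows whose effective size is far smaller than the number of assets. The components never have to be identified. When $m\to\infty$, the required number of windows must exceed $p/m$ in order of magnitude with unlimited computation. For the polynomial-time rule, exceeding $(p/m)^2\log p$ suffices, and low-degree polynomials cannot do substantially better.

The bounds in Theorem 4.2 determine the threshold but not the exact rate. We have not proved the portfolio bound without sign symmetry, and we have not treated asynchronous prices or volatility that changes within a window.

## 6 Appendix

### Proof of Theorem 3.1

*Properties of the map.* The solution of (3) is
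$$J=\int_0^\infty(e^{-t\bar\rho/2}\otimes I)\,\rho\,(e^{-t\bar\rho/2}\otimes I)\,dt .$$
Hence $\mathrm{tr}_2J=I$, and (2) gives $0\preceq J\preceq I$. Decomposing $J$ into rank-one terms yields $\Phi(X)=\sum_aK_aXK_a'$ with $\sum_aK_aK_a'=I$. Kadison's inequality follows:
$$\Phi(X^2)-\Phi(X)^2=\sum_a\{K_aX-\Phi(X)K_a\}\{K_aX-\Phi(X)K_a\}'\succeq0. \tag{6}$$

*Variance.* We have $e_j'\Phi(X)v=\mathrm{tr}(XJ_j)$ with $J_j=(e_j'\otimes I)J(v\otimes I)$. Because $J^2\preceq J$,
$$\sum_j\|J_j\|_F^2=\mathrm{tr}\{(v'\otimes I)J^2(v\otimes I)\}\le v'(\mathrm{tr}_2J)v=1 .$$
Write $\mathrm E_l$ for expectation given $\mathcal F_{l-1}$. The map $\Phi_l$ is $\mathcal F_{l-1}$-measurable, so (A.i) and (A.iii) give
$$\mathrm E_l|\{\Phi_l(S_l)-\Sigma_l\}v|^2\le|\{\Phi_l(\Sigma_l)-\Sigma_l\}v|^2+\nu_0. \tag{7}$$

*Three facts about $G_l$.* Drop the index $l$ from the matrices. Put $Z=I\otimes Q-2S\otimes\tilde S$ and $\sigma=vv'\otimes vv'$. Then (4) reads $G=\frac12\mathrm{tr}_2(JZ+ZJ)\otimes I-Z$. By (3),
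$$\mathrm{tr}(\rho G)=\tfrac12\mathrm{tr}\{(\bar\rho\otimes I)(JZ+ZJ)\}-\mathrm{tr}(\rho Z)=0. \tag{8}$$

Next, by (A.i),
$$\mathrm E_lG=\{\Phi(\Sigma^2)-\Sigma\Phi(\Sigma)-\Phi(\Sigma)\Sigma+\Sigma^2\}\otimes I-(\Sigma\otimes I-I\otimes\Sigma)^2 .$$
By (6), the matrix in braces dominates $\{\Phi(\Sigma)-\Sigma\}^2$. Thus
$$\mathrm E_l\,\mathrm{tr}(\sigma G)\ge|\{\Phi(\Sigma)-\Sigma\}v|^2-2\Delta(\Sigma,v). \tag{9}$$

Finally, consider the norm $\|X\|_*=\sup_{|x|=1}(\mathrm E_l|Xx|^2)^{1/2}$. It is submultiplicative for products and Kronecker products of conditionally independent matrices. By (6), $\|\Phi(X)\|_*\le\|X\|_*$ for symmetric $X$. Applying (A.ii) to each term of (4) gives $\|G\|_*\le6\nu$, that is,
$$\mathrm E_lG^2\preceq36\nu^2I. \tag{10}$$

*The entropy recursion.* Let $z_l=\mathrm{tr}\exp\{\log\rho_l+\psi(\alpha G_l)\}$ and $\tilde\rho_l=z_l^{-1}\exp\{\log\rho_l+\psi(\alpha G_l)\}$. Then $\rho_{l+1}$ minimizes $H(\cdot\|\tilde\rho_l)$ over $\mathcal K$. Since $\sigma\in\mathcal K$, the first-order condition gives $H(\sigma\|\tilde\rho_l)\ge H(\sigma\|\rho_{l+1})+H(\rho_{l+1}\|\tilde\rho_l)$. Therefore
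$$H(\sigma\|\rho_{l+1})\le H(\sigma\|\rho_l)-\mathrm{tr}\{\sigma\psi(\alpha G_l)\}+\log z_l .$$
The Golden–Thompson inequality $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ and (8) give $z_l\le1+\alpha^2\mathrm{tr}(\rho_lG_l^2)/2$.

Also $\psi(x)\ge x-x^2/2$ for all real $x$, because $\psi(x)\ge\log(1+x)$ for $x\ge0$ and $\psi(x)\ge x$ for $x\le0$. Sum over $l$, using $H(\sigma\|\rho_1)=2\log p$ and $H\ge0$:
$$\alpha\sum_l\mathrm{tr}(\sigma G_l)\le2\log p+\frac{\alpha^2}2\sum_l\mathrm{tr}\{(\sigma+\rho_l)G_l^2\}. \tag{11}$$
Take expectations and apply (7), (9) and (10). ∎

### Proof of Theorem 3.2

Since $m\le p$, we have $\sqrt r\le\varepsilon$ and $1/L\le r$. The losses are truncated at one, so we may assume that $r$ is below a small constant. Then
$$L_0/L\le2\sqrt r,\qquad \delta^2:=p/(mL_0)\le\sqrt r .$$

*Equivariance.* Two choices of $W$ differ by an orthogonal matrix, and (3)–(5) commute with orthogonal changes of coordinates. So $\hat\Sigma_l$ does not depend on the choice. Consequently, when $l>L_0$ and $\hat C\succ0$, multiplying the data by an invertible $P$ changes $\hat\Sigma_l$ into $P\hat\Sigma_lP'$. We may therefore take $\Lambda=I$ and replace $\mathbf 1$ by the unit vector $b$ proportional to $\Lambda^{-1}\mathbf 1$.

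*Whitening.* For $k\le q$ we have $\tau_{k+q}\ge\tau_{2k}\ge2\tau_k$, so the coefficients in (1) are at most $2$ in absolute value. For $k\le2q\le m$ we have $\eta^2\tau_k\le\pi^2$, so the $y_{lk}$ in (1) have bounded covariance matrices. The chi-squared moment generating function then gives, for unit $v$ and $|t|\le cm$,
$$\mathrm E_l\exp\{tv'(S_l-D_l)v\}\le\exp(Ct^2/m).$$
Let $\bar D=L_0^{-1}\sum_{l\le L_0}D_l$. Iterate this bound over $l\le L_0$, and take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. This shows that the event
$$\Omega=\{\|\hat C-\bar D\|\le C\delta\}\in\mathcal F_{L_0}$$
has probability at least $1-2e^{-p}$.

On $\Omega$, choose $W=V\bar D^{-1/2}$ with $V=(\bar D^{-1/2}\hat C\bar D^{-1/2})^{-1/2}$, so that $\|V-I\|\lesssim\delta$. The diagonal entries $\lambda_{li}$ of $\bar D^{-1}D_l$ lie in $[\kappa^{-2},\kappa^2]$. The whitened ICV $\Sigma_l^W=V\bar D^{-1}D_lV$ satisfies
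$$|(\Sigma_l^W-\lambda_{li}I)e_i|\lesssim\delta. \tag{12}$$

*Applying Theorem 3.1.* If $y\sim N(0,\Gamma)$, then
$$\mathrm E(yy')^2=\mathrm{tr}(\Gamma)\Gamma+2\Gamma^2,\qquad \mathrm{Var}(y'My)\le2\|\Gamma\|^2\|M\|_F^2 .$$
So on $\Omega$ the whitened inputs satisfy (A.i)–(A.iii) with $\nu\lesssim p/m$ and $\nu_0\lesssim1/m$. Apply Theorem 3.1 conditionally on $\mathcal F_{L_0}$, with $v=e_i$, and use (12):
$$\frac1L\sum_{l>L_0}\mathrm E\big[|(M_l-\Sigma_l^W)e_i|^2\,1_\Omega\big]\lesssim\varepsilon. \tag{13}$$

*Part (a).* Put $F_l=\hat\Sigma_l^{-1}-D_l^{-1}$. On $\Omega$, for $l>L_0$,
$$F_l=\bar D^{-1/2}\{V[M_l]^{-1}V-\bar DD_l^{-1}\}\bar D^{-1/2}.$$
The function $x\mapsto1/[x]$ is Lipschitz and equals $1/\lambda_{li}$ at $\lambda_{li}$. The spectral decomposition of $M_l$ therefore gives
$$|F_le_i|\lesssim\delta+|(M_l-\lambda_{li}I)e_i|\lesssim\delta+|(M_l-\Sigma_l^W)e_i| .$$
By (13), every diagonal entry of the positive semidefinite matrix
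$$\Xi=\frac1L\sum_{l>L_0}\mathrm E[F_l^2\,1_\Omega]$$
is $O(\varepsilon)$. The first $L_0$ windows and the event $\Omega^c$ contribute at most $2\sqrt r+2e^{-p}\lesssim\varepsilon$. This proves (a).

*Part (b).* Multiplying the returns by a sign matrix $R$ leaves $\Omega$ unchanged and turns $F_l$ into $RF_lR$. Assumption 1 thus gives $\Xi=R\Xi R$ for every admissible $R$. So $\Xi$ is block diagonal, with one block on $\mathcal I$ and all other blocks of size one. Bounding each block by its trace gives $\|\Xi\|\lesssim(1+k_0)\varepsilon$.

On $\Omega$, the eigenvalues of $\hat\Sigma_l$ and $D_l$ lie in $[c,C]$. The map $x\mapsto x/(b'x)$ is Lipschitz on $\{|x|\le C,\ b'x\ge c\}$. Hence
$$\mathcal L_l=\frac{(\hat w_l-w_l)'D_l(\hat w_l-w_l)}{w_l'D_lw_l}\lesssim|F_lb|^2 ,$$
and $\mathcal R\lesssim b'\Xi b+\varepsilon\lesssim(1+k_0)\varepsilon$. ∎

### Proof of Theorem 4.1

Take $A_l=\eta^2I$. Since $\tau_k\ge k^2/N$,
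$$\sum_{k=1}^N(1+\eta^2\tau_k)^{-2}\le\min\{N,\sqrt N/\eta\}\le2m. \tag{14}$$
Let $h=\lfloor p/2\rfloor$, let $u_1,\dots,u_h$ be a uniformly random orthonormal system, and let the $\xi_{lj}$ be independent uniform signs. For a small absolute constant $c_0\le1/9$, set
$$\Sigma_l=I+\theta Z_l,\qquad Z_l=\sum_{j\le h}\xi_{lj}u_ju_j',\qquad \theta^2=c_0\min\Big\{1,\frac p{d^3m\sqrt L}\Big\}.$$
Put $b=\mathbf 1/\sqrt p$ and fix $l$. We show that every vector polynomial $f$ of degree at most $d$ satisfies
$$|\mathrm Ef'Z_lb|\le C\sqrt{c_0}\,(\mathrm E|f|^2)^{1/2}. \tag{15}$$

*Reduction to one spike.* Fix $j$. Condition on the other $u_{j'}$, on their signs, and on the coordinates of the data along them. What remains lives in a space of dimension $s=p-h+1\ge p/2$. There $u=u_j$ is uniform on the sphere, and the signs $\xi_n=\xi_{nj}$ are uniform. Given these, the rescaled data are independent vectors
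$$x_{nk}\sim N(0,I+\theta_k\xi_nuu'),\qquad \theta_k=\theta/(1+\eta^2\tau_k),$$
for $n\le L$ and $k\le N$. Project $f$ and $b$ onto this space. It suffices to prove
$$|\mathrm E\,\xi_l(u'b)(u'f)|\le C\sqrt{c_0}\,p^{-1}(\mathrm E|f|^2)^{1/2}. \tag{16}$$
Averaging over the conditioning and summing over $j$ then gives (15).

*Polynomial norms.* For polynomials in $t=(t_{nk})$, use the inner product $\langle g,g^*\rangle=\{g(\partial)g^*\}(0)$, summed over coordinates when they are vector valued. Let $g_a$ be the homogeneous part of degree $a$. Its squared norm is $a!$ times the squared Frobenius norm of its symmetric coefficient tensor. Symmetrization is a contraction, so
$$\|g_a\,g^*_{n-a}\|\le\binom na^{1/2}\|g_a\|\,\|g^*_{n-a}\| .$$
The adjoint of multiplication by $g_a$ is $g_a(\partial)$. Put $\beta=2/3$ and $\|g\|_\beta^2=\sum_a\beta^a\|g_a\|^2$. For $g^*$ of degree at most $d$, we obtain
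$$\|g_a(\partial)g^*\|_\beta\le(d/\beta)^{a/2}\|g_a\|\,\|g^*\|_\beta. \tag{17}$$
Define the formal power series
$$\mathsf e(t)=\exp\Big\{\tfrac12\sum_{n,k}\theta_k\xi_n(u't_{nk})^2\Big\},\qquad \mathsf M=\mathrm E\,\mathsf e,\qquad \mathsf N=\mathrm E[\xi_l(u'b)u\,\mathsf e],$$
and let $\tilde f=e^{\nabla^2/2}f$. The Gaussian moment formula gives
$$\mathrm E\,\xi_l(u'b)(u'f)=\langle\mathsf N,\tilde f\rangle. \tag{18}$$

*A lower bound on $\mathrm E|f|^2$.* We use the conditioning device of Schramm and Wein (2022). Since $\theta\le1/3$, the data can be written as $x=x^\circ+\gamma$, where $\gamma\sim N(0,\beta I)$ is independent of $(u,\xi,x^\circ)$. Then
$$\mathrm E[f(x)\mid\gamma]=\{e^{-\beta\nabla^2/2}\mathsf M(\partial)\tilde f\}(\gamma).$$
The operator $e^{-\beta\nabla^2/2}$ maps monomials to the Hermite polynomials of $N(0,\beta I)$. Their orthogonality, Jensen's inequality and (17) give
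$$(\mathrm E|f|^2)^{1/2}\ge\|\mathsf M(\partial)\tilde f\|_\beta\ge\Big\{1-\sum_{a=1}^d(d/\beta)^{a/2}\|\mathsf M_a\|\Big\}\|\tilde f\|_\beta. \tag{19}$$

*The coefficients.* Let $u^*$ be an independent copy of $u$, and let $\omega=u'u^*$. Write $\varphi_e$ and $\varphi_o$ for the even and odd parts of $\varphi(x)=\prod_k(1-\theta_k^2x)^{-1/2}$. We have $\langle(u't)^a,(u^{*\prime}t)^a\rangle=a!\,\omega^a$ and $\mathrm E[uu^{*\prime}\mid\omega]=\omega I/s$. Averaging over two independent copies of the signs therefore gives
$$\sum_az^a\|\mathsf M_a\|^2=\mathrm E\,\varphi_e(\omega^2z^2)^L,$$
$$\sum_az^a\|\mathsf N_a\|^2=\frac{|b|^2}s\,\mathrm E\big[\omega^2\varphi_o(\omega^2z^2)\varphi_e(\omega^2z^2)^{L-1}\big].$$
Put $\zeta=m\theta^2$. Expanding $\log\varphi$ and using (14) shows that $\varphi$ is dominated coefficientwise by $(1-\theta^2x)^{-m}$, and hence by $(1-\zeta x)^{-1}$. So the coefficient of $x^{2i}$ in $\varphi_e^L$ is at most $(L\zeta^2)^i$. The coefficient of $x^{2i+1}$ in $\varphi_o\varphi_e^{L-1}$ is at most $\zeta(L\zeta^2)^i$.

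Also $\mathrm E\omega^{2i}\le(i/s)^i$. Let $\chi=\zeta d\sqrt L/s\le2c_0/d^2$. In degrees at most $d$, the only nonzero terms satisfy
$$\|\mathsf M_{4i}\|\le\chi^i,\qquad \|\mathsf N_{4i+2}\|^2\le\frac{\zeta d^2}{s^3}\chi^{2i}\le\frac{8c_0}{p^2}\chi^{2i}.$$
For small $c_0$, the factor in braces in (19) is at least $1/2$, and $\sum_{a\le d}\beta^{-a}\|\mathsf N_a\|^2\le Cc_0/p^2$. The Cauchy–Schwarz inequality in (18) now proves (16), and hence (15).

*The portfolio.* Write $\sqrt p\,\hat w_l=b+f$ with $f\perp b$. By (15) and $\Sigma_l\succeq\frac23I$,
$$\mathrm E(b+f)'\Sigma_l(b+f)\ge\mathrm E\,b'\Sigma_lb-Cc_0\theta^2 .$$
Let $z=(I-bb')Z_lb$. The choice $f=-\frac34\theta z$ and the bound $\Sigma_l\preceq\frac43I$ show that
$$p\,w_l'\Sigma_lw_l\le b'\Sigma_lb-\tfrac34\theta^2|z|^2\le\tfrac43 .$$
Moreover $\mathrm E|z|^2=(h/p)\{1-3/(p+2)\}\ge1/4$. For small $c_0$ the expected difference of the two scaled variances is at least $\theta^2/8$. Thus $\mathrm E\mathcal L_l\ge3\theta^2/32$. ∎

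### Proof of Theorem 4.2

*Lower bound.* Keep $A_l=\eta^2I$ and $b=\mathbf 1/\sqrt p$. For $z\perp b$ with $|z|\le1/3$, let $\Sigma(z)=I+bz'+zb'$. For $f\perp b$,
$$(b+f)'\Sigma(z)(b+f)=1-|z|^2+|f+z|^2 ,$$
so the loss is at least $|f+z|^2$. By (14), the Kullback–Leibler divergence between the laws of one window under $z$ and $z^*$ is at most $Cm|z-z^*|^2$.

First take $\Sigma_l=\Sigma(\xi_lz)$, with independent uniform signs $\xi_l$ and a fixed $z$ with $|z|^2=c/m$. These matrices commute, and only window $l$ carries information on $\xi_l$. Le Cam's two-point bound gives risk at least of order $1/m$.

Next take $\Sigma_l=\Sigma(z)$ for all $l$. Let $z$ range over a $\theta/2$-separated subset, with at least $2^{p-1}$ points, of the ball of radius $\theta$ in $b^\perp$. With $\theta^2=c\min\{1,r\}$, Fano's inequality gives risk at least of order $\theta^2$. Both families belong to $\mathcal D$ and satisfy Assumption 1 with $k_0=0$.

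*Upper bound.* We may assume that $r$ is small. Keep the whitening and the clipping of Section 3.3, and replace the construction of $M_l$ as follows. All matrices below are whitened, and we work on $\Omega$.

Split the first $q/2$ matrices (1) of each window into $q/4$ pairs. Processing the pairs in order gives $n\asymp mL$ rounds. In round $t$ the pair $(T,\tilde T)$ is conditionally independent, with common mean $\Sigma=\Sigma_l^W$.

We maintain a probability measure $\mu_t$ on the unit sphere, starting from the uniform measure. Put $\Gamma_t=\int uu'\,d\mu_t$. For a bounded function $f$, let $\Psi_t(f)$ solve
$$\tfrac12\{\Gamma_t\Psi_t(f)+\Psi_t(f)\Gamma_t\}=\int f(u)\,uu'\,d\mu_t(u). \tag{20}$$
The integral formula used for $J$ shows that $\Psi_t$ is positive and that $\Psi_t(1)=I$. As in (6), it also gives $\Psi_t(f)^2\preceq\Psi_t(f^2)$. Write $f_X(u)=u'Xu$ and define
$$g_t(v)=v'\Psi_t(f_Tf_{\tilde T})v-2v'T\Psi_t(f_{\tilde T})v+f_T(v)f_{\tilde T}(v),$$
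$$d\mu_{t+1}\propto e^{\psi(\alpha g_t)}d\mu_t,\qquad \alpha=\sqrt{r\log(e/r)} .$$

Taking the trace of (20) against $I$ and against $T$ gives $\int g_t\,d\mu_t=0$. Let $\mathrm E_t$ condition on everything before round $t$. Then
$$\mathrm E_tg_t(v)\ge|\{\Psi_t(f_\Sigma)-\Sigma\}v|^2-\Delta(\Sigma,v),\qquad \mathrm E_tg_t(v)^2\lesssim1. \tag{21}$$
The first inequality follows from $\Psi_t(f_\Sigma)^2\preceq\Psi_t(f_\Sigma^2)$. For the second, note that $f\mapsto v'\Psi_t(f)v$ is an average under a probability measure, and that $\mathrm E_t(x'Ty)^2\lesssim|x|^2|y|^2$, with the same bound for $\tilde T$. These facts also give $\mathrm E_t|\Psi_t(f_{\tilde T})v|^2\lesssim1$, which controls the middle term of $g_t$.

Let $\pi$ be uniform on the cap $\{v:|v-e_i|\le r^{1/4}\}$. Its divergence from $\mu_1$ is at most $p\log(3r^{-1/4})$. The scalar form of the recursion leading to (11) gives
$$\frac1n\sum_t\mathrm E\int g_t\,d\pi\lesssim\frac{p\log(e/r)}{\alpha n}+\alpha\lesssim\alpha .$$
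On the cap, (12) gives $\Delta(\Sigma,v)\lesssim\sqrt r$. Since $\|\Psi_t(f_\Sigma)-\Sigma\|\lesssim1$, it follows from (21) that
$$\frac1n\sum_t\mathrm E|\{\Psi_t(f_\Sigma)-\Sigma\}e_i|^2\lesssim\alpha .$$

Let $M_l$ be the average of $\Psi_t(f_{\tilde S_l})$ over the rounds of window $l$. Given $\mathcal F_{l-1}$, the matrix $\tilde S_l$ is independent of those $\Psi_t$. Hence
$$\mathrm E|\Psi_t(f_{\tilde S_l-\Sigma})e_i|^2\le\mathrm E\,e_i'\Psi_t(f_{\tilde S_l-\Sigma}^2)e_i\lesssim1/m .$$
So (13) holds with $\alpha+1/m$ in place of $\varepsilon$. This rule is sequential and orthogonally equivariant, and the rest of the proof of Theorem 3.2 applies unchanged. ∎
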